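# Forgetting Factor RLS Under Mixing Excitation—A Short Proof of Exponential $L^2$ Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bittanti and Campi proved that recursive least squares with a variable forgetting factor, bounded away from one, converges exponentially in mean square. Their theorem assumes noise-free data, regressors with uniformly positive definite second moments and bounded fourth moments, and a $\phi$-mixing condition. This note gives a short, self-contained proof, with explicit constants that are uniform over the same classes of data. The argument rests on one linear trace inequality. It needs a small dependence coefficient of the regressors at a single lag, and no mixing assumption on the forgetting factor.**

## I. Introduction

A forgetting factor keeps the recursive least squares (RLS) algorithm responsive by discounting old data. When the data are exact and sufficiently exciting, it also makes the estimation error decay exponentially.

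In the *deterministic setting*, this was shown in [1] for a constant factor. Variable factors are studied in [2], which also records the standard closed form of the error used below. In the *stochastic setting*, any given window of data may fail to be exciting, and the deterministic results do not apply. Bittanti and Campi [3, Theorem 2] nevertheless obtained exponential mean-square convergence for possibly nonstationary $\phi$-mixing data. They first derive a persistent excitation property from a law of large numbers. They then propagate the smallest eigenvalue of the information matrix across separated blocks of time, using an inequality for the expectation of a ratio of dependent variables. Five auxiliary lemmas, proved elsewhere, support these steps.

The closest method to the present one is due to Guo [4], [5]. He expresses excitation through conditional expectations of normalized regressors, and he controls the covariance matrix through traces. Both ideas are borrowed here. A survey of stochastic excitation notions is given in [6].

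The algorithm of [3] can be written as

$$K(t)=\frac{P(t-1)\varphi(t)}{1+\varphi(t)'P(t-1)\varphi(t)} \tag{1a}$$

$$\hat\vartheta(t)=\hat\vartheta(t-1)+K(t)\,[\,y(t)-\varphi(t)'\hat\vartheta(t-1)\,] \tag{1b}$$

$$\mu(t)P(t)=[\,I-K(t)\varphi(t)'\,]\,P(t-1) \tag{1c}$$

for $t\ge1$, with deterministic initial values $\hat\vartheta(0)$ and $P(0)>0$. The forgetting factor may be random, and satisfies

$$0<\mu(t)\le\mu_1<1 \tag{1d}$$

for a constant $\mu_1$. The uniform positive lower bound on $\mu(t)$ imposed in [3] will not be needed. The data obey

$$y(t)=\varphi(t)'\vartheta^\circ,$$

where $\vartheta^\circ\in\mathbb R^n$ is fixed and $\varphi(\cdot)$ is a stochastic process in $\mathbb R^n$.

The contribution of this note is a simpler proof of [3, Theorem 2]. The error is bounded by a matrix that decreases with time and is exponentially small along the newest regressor. These two facts give a trace inequality that is *linear* in the matrix, so that one conditional expectation turns it into a scalar contraction. No law of large numbers, eigenvalue estimate over blocks, or inequality for expected ratios is required.

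Section II extracts the excitation property from the hypotheses, and Section III proves convergence. The Appendix, which the main proof does not use, recovers the persistent excitation theorem of [3] from the same inequality. Norms are Euclidean or spectral, and symmetric matrices are ordered as quadratic forms.

## II. A Conditional Notion of Excitation

### A. Dependence Coefficients

For a process $\xi(\cdot)$ on $(\Omega,\mathfrak F,\mathfrak p)$, the *dependence coefficient* at lag $m\ge1$ is

$$\rho_m=\sup\,|\mathfrak p(G\mid B)-\mathfrak p(G)|.$$

The supremum runs over $i\ge1$, events $B\in\sigma(\xi(1),\dots,\xi(i))$ of positive probability, and events $G\in\sigma(\xi(i+m),\xi(i+m+1),\dots)$. This is the usual equivalent form of the essential supremum used in [3].

*Definition 1:* The *dependence index* of $\xi(\cdot)$ is $\delta=\sum_{m\ge1}\rho_m^{1/2}$. Following [3], a process with $\delta<\infty$ is called *$\phi$-mixing*. □

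Since $\rho_m$ is nonincreasing, $m\rho_m^{1/2}\le\delta$. Discarding components of a process cannot increase its coefficients. From now on, $\rho_m$ refers to $\varphi(\cdot)$ alone, $\mathfrak F_t=\sigma(\varphi(1),\dots,\varphi(t))$, and $\mathfrak F_0$ is trivial.

### B. Conditional Excitation

*Theorem 1:* Let $a,b>0$, put $c=a^2/(4b)$, and let $m\ge1$ be an integer. Assume that

1) $E[\varphi(t)\varphi(t)']\ge aI$ for all $t$;
2) $E[\|\varphi(t)\|^4]\le b$ for all $t$;
3) $\rho_m\le c$.

Then the matrices

$$A(t)=\frac{\varphi(t)\varphi(t)'}{\sqrt b+\|\varphi(t)\|^2}$$

satisfy $0\le A(t)\le I$ and

$$E[A(t)\mid\mathfrak F_{t-m}]\ge cI\quad\text{a.s.},\qquad t\ge m. \tag{2}$$

*Proof:* Fix a unit vector $x$, and write $\varphi=\varphi(t)$ and $Z=x'A(t)x$. Clearly $0\le Z\le1$. By the Schwarz inequality and $E[\|\varphi\|^2]\le\sqrt b$,

$$a^2\le\big(E[(x'\varphi)^2]\big)^2\le E[Z]\;E\big[(x'\varphi)^2(\sqrt b+\|\varphi\|^2)\big]\le 2b\,E[Z].$$

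Hence $E[Z]\ge2c$, and in particular $c\le1/2$. For every $B\in\mathfrak F_{t-m}$, the definition of $\rho_m$ gives

$$E[Z\,1_B]=\int_0^1\mathfrak p(\{Z>u\}\cap B)\,du\ge(E[Z]-\rho_m)\,\mathfrak p(B)\ge c\,\mathfrak p(B).$$

Thus $E[Z\mid\mathfrak F_{t-m}]\ge c$ a.s. Letting $x$ range over a countable dense set of unit vectors proves (2). □

*Remark 1:* Property (2) is a one-sample form of the excitation condition of [4], and conditions of this type are deduced from $\phi$-mixing in [5]. No novelty is claimed for this step. □

## III. Convergence of the Algorithm

Let $\tilde\vartheta(t)=\hat\vartheta(t)-\vartheta^\circ$ and $M(t)=\mu(1)\cdots\mu(t)$, with $M(0)=1$. By (1b) and (1c), both $\tilde\vartheta(t)$ and $M(t)P(t)$ are obtained from their previous values through left multiplication by $I-K(t)\varphi(t)'$. Therefore

$$\tilde\vartheta(t)=M(t)P(t)\,P(0)^{-1}\tilde\vartheta(0). \tag{3}$$

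The matrix inversion lemma turns (1c) into $P(t)^{-1}=\mu(t)[P(t-1)^{-1}+\varphi(t)\varphi(t)']$. Dividing by $M(t)$ and summing,

$$[M(t)P(t)]^{-1}=P(0)^{-1}+\sum_{i=1}^t\frac{\varphi(i)\varphi(i)'}{M(i-1)}. \tag{4}$$

The analysis is carried out on the matrix

$$Q(t)=\Big[P(0)^{-1}+\sum_{i=1}^t\frac{\varphi(i)\varphi(i)'}{w(i)}\Big]^{-1},\qquad w(i)=\mu_1^{\,i-1}, \tag{5}$$

which is $\mathfrak F_t$-measurable and nonincreasing in $t$. Since $M(i-1)\le w(i)$, we have $0<M(t)P(t)\le Q(t)\le P(0)$. The norm of $M(t)P(t)$ is thus at most $\|P(0)\|$, and also at most $\operatorname{tr}Q(t)$. By (3),

$$\|\tilde\vartheta(t)\|^2\le\kappa\,\|\tilde\vartheta(0)\|^2\operatorname{tr}Q(t),\qquad \kappa=\|P(0)\|\,\|P(0)^{-1}\|^2. \tag{6}$$

The classes of data and the notion of convergence are those of [3].

*Definition 2:* For $a>0$, the class $\mathfrak M(a,b,d)$ consists of the pairs $(\varphi(\cdot),\mu(\cdot))$ that satisfy assumptions 1) and 2) of Theorem 1 and whose joint process has dependence index less than $d$. □

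*Definition 3:* With $P(0)$ and $\mu_1$ fixed, algorithm (1) is *exponentially convergent in $L^2$* with respect to a class if there are $\beta>0$ and $\nu\in(0,1)$, common to all pairs in the class, such that

$$E[\|\tilde\vartheta(t)\|^2]\le\beta\,\nu^t\,\|\tilde\vartheta(0)\|^2\qquad\text{for all }t\ge0\text{ and all }\tilde\vartheta(0). \tag{7}$$

*Theorem 2:* Under the assumptions of Theorem 1, inequality (7) holds for every forgetting process satisfying (1d), with

$$\nu=\max\{\mu_1,\ (1-c/2)^{1/m}\},\qquad \beta=\kappa C,\qquad C=2\max\Big\{\operatorname{tr}P(0),\ \frac1{c\sqrt b}\Big\}.$$

In particular, algorithm (1) is exponentially convergent in $L^2$ with respect to every class $\mathfrak M(a,b,d)$.

*Proof:* Let $v=\varphi(t)'Q(t)\varphi(t)$. By (5), $Q(t)^{-1}\ge\varphi(t)\varphi(t)'/w(t)$. Evaluating both quadratic forms at $Q(t)\varphi(t)$ gives $v\ge v^2/w(t)$, so $v\le w(t)$. Hence $\operatorname{tr}[A(t)Q(t)]\le w(t)/\sqrt b$.

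Recall that $\operatorname{tr}[XY]\ge0$ when $X,Y\ge0$. Since $I-A(t)\ge0$ and $Q(t)\le Q(t-m)$, we obtain, for $t\ge m$,

$$\begin{aligned}\operatorname{tr}Q(t)&=\operatorname{tr}[(I-A(t))\,Q(t)]+\operatorname{tr}[A(t)Q(t)]\\&\le\operatorname{tr}[(I-A(t))\,Q(t-m)]+\frac{w(t)}{\sqrt b}.\end{aligned} \tag{8}$$

All the matrices in (8) are bounded, and $Q(t-m)$ is $\mathfrak F_{t-m}$-measurable. Conditioning on $\mathfrak F_{t-m}$ and applying (2) shows that $q(t)=E[\operatorname{tr}Q(t)]$ satisfies

$$q(t)\le(1-c)\,q(t-m)+\frac{w(t)}{\sqrt b},\qquad t\ge m. \tag{9}$$

It follows by induction that $q(t)\le C\nu^t$. For $t<m$, this holds because $q(t)\le\operatorname{tr}P(0)\le C/2$ and $\nu^t\ge1-c/2\ge1/2$. For $t\ge m$, we have $w(t)\le\nu^{t-m}$ and $1/\sqrt b\le cC/2$, so (9) gives

$$q(t)\le(1-c/2)\,C\nu^{t-m}\le C\nu^t.$$

Taking expectations in (6) proves (7).

Finally, every pair in $\mathfrak M(a,b,d)$ has $\rho_m\le d^2/m^2$. Assumption 3) therefore holds throughout the class with $m=\lceil d/\sqrt c\,\rceil$. The resulting $\beta$ and $\nu$ depend only on $a$, $b$, $d$, $\mu_1$ and $P(0)$. □

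*Remark 2:* Bound (6) holds on every sample path, and $Q(t)$ involves the forgetting factor only through $\mu_1$. Theorem 2 thus covers any rule that tunes $\mu(t)$ from the prediction errors subject to (1d). There is no need to check that the rule produces a mixing process. □

The difference from earlier trace arguments lies in (8). Those of [4], [5] start from the decrement in the Riccati equation, which is a nonlinear function of the covariance matrix. They estimate it over blocks and arrive at a recursion with random contraction coefficients; see [7, Lemma 4.1] for a recent version with forgetting. Their aim is a moment bound on $P(t)$, which is needed for tracking in noise.

Such a bound can fail in $\mathfrak M(a,b,d)$. For instance, if $n=1$, the $\varphi(t)$ are independent and uniform on $\{0,1\}$, and $\mu(t)=1/4$, then $E[P(t)]\ge2^tP(0)$. One could still reach (7) by combining the comparison of (4) and (5) with a moment bound for a constant factor close to one, but the work would then lie in proving that bound. Inequality (8) replaces this work, and the Riccati decrement is never estimated.

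## IV. Concluding Remarks

The convergence theorem of [3] has been proved in full, including uniformity over $\mathfrak M(a,b,d)$. Beyond the standard RLS identities, the proof consists of the excitation bound (2), the trace inequality (8) and a scalar induction. The moment and mixing hypotheses enter only through (2), so the conclusion holds for any regressors with that property. The rate is explicit but is not claimed to be optimal. Output noise and drifting parameters are not treated.

## Appendix

### Persistent Excitation as a By-Product

Although persistent excitation was not needed above, [3, Theorem 1] also follows from (9). It is contained in the next statement, because a $\phi$-mixing process satisfies $\rho_m\le c$ for some $m$.

*Proposition:* Under the assumptions of Theorem 1, let $\alpha=c\sqrt b/4$ and $s=km$, where the integer $k$ satisfies $n(1-c)^k\le1/4$. Then

$$E\Big[\lambda_{\min}\Big\{\sum_{i=t+1}^{t+s}\varphi(i)\varphi(i)'\Big\}\Big]\ge\alpha\qquad\text{for all }t\ge0.$$

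*Proof:* The assumptions are preserved by forward time shifts, so take $t=0$ and call the eigenvalue $\Lambda$. The derivation of (9) applies to any deterministic positive weights in (5). Choose $w(i)=\alpha$ and $P(0)=I$. Iterating (9),

$$q(s)\le n(1-c)^k+\frac{\alpha}{c\sqrt b}\le\frac12.$$

On the other hand, $\operatorname{tr}Q(s)\ge(1+\Lambda/\alpha)^{-1}$. Jensen's inequality gives $(1+E[\Lambda]/\alpha)^{-1}\le1/2$, that is, $E[\Lambda]\ge\alpha$. □
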